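\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{How much of a clustering is sampling noise?\\ An elementary perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite sample, clusters appear more informative than they are. Still and Bialek computed this excess for the Information Bottleneck, bounded it from both sides, and concluded that the corrected information has a maximum, which selects a temperature and a number of clusters. Their derivation uses an infinite series of unsettled convergence, the slope of the information curve, and an assumption on the growth of the information. We give a short proof that needs none of these. One scalar inequality gives the bias with an explicit remainder, one application of Jensen's inequality gives a sharper lower bound on it, and convexity gives the maxima and the temperatures of the two bounding curves. One further assertion, that the true optimal temperature obeys a formula intermediate between these two, cannot be proved: we show that it fails for a two by two table.
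\end{abstract}

\section{Introduction}

Any description of a data set records both the regularities of its source and the accidents of the sample. A coarse description records mostly the former. As we divide the data into smaller groups, the accidents take a growing share, and we would like to know when further division stops paying.

The question becomes quantitative in the Information Bottleneck method (Tishby, Pereira and Bialek, 1999), where a clustering is judged by the information it keeps about a relevant variable. Still and Bialek (2004) proposed to subtract the sampling bias from this information and to look for the maximum of what remains. Their central result consists of the leading bias for soft assignments, an upper and a lower bound on it, and the resulting maxima. They obtain it by taking functional derivatives of every order and keeping the first surviving term of a series which, as they point out, need not converge. The expansion is repeated for the case in which the distribution of the objects is unknown, and again for rate--distortion theory.

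For hard assignments the bias is classical (Miller, 1955; Harris, 1975; Treves and Panzeri, 1995). For soft assignments, Martini and Nemenman (2023) compute it to second order in the fluctuations, writing the coefficient in the form that we use below. Shamir, Sabato and Tishby (2010) prove deviation bounds for the empirical bottleneck, which address a different question from the leading coefficient of the bias. Closest to our calculation is the identity of Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020, Lemma 1) between the mean $\chi^2$ divergence of a smoothed empirical distribution and the $\chi^2$ information of the smoothing channel; see Polyanskiy and Wu (2025, Chap.~7) for general channels.

In this article we replace the functional expansions by one estimate for a single random variable, the ratio of the estimated to the true probability of a cell. The tools are borrowed. Writing an entropy bias as a mean divergence is standard (Paninski, 2003), and so is the use of a Taylor inequality with Poisson moments (see, for example, Wu and Yang, 2016). The description of clusterings by a convex hull goes back to Witsenhausen and Wyner (1975). What we add is their combination into a short and complete proof, with an error bound that is uniform over all clusterings.

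One step of Still and Bialek has to be corrected. Having located the maxima of two bounding curves, they infer an intermediate formula for the maximum of the corrected curve itself. That maximum exists, but Section \ref{example} shows that it need not obey the formula and can lie at zero temperature. We prove a sufficient condition for the temperature to be positive.

\section{The Information Bottleneck method}

Let the object $x$ take $N_x$ values and the relevant variable $v$ take $K_v$ values, each with positive probability. An assignment rule $P(c|x)$, with any finite number $N_c$ of nonempty clusters, defines $P(x,c,v)=P(x,v)P(c|x)$. The rule is {\it hard} if each $P(c|x)$ is 0 or 1. Sums run over events of positive probability, $0\ln 0=0$, and $S$ denotes entropy. We measure information in nats.\footnote{To obtain bits, divide informations and biases by $\ln 2$ and replace $e^{I}$ by $2^{I}$. Temperatures are unchanged. Labels such as (SB 21) refer to equations in the arXiv version of Still and Bialek (2004).}

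A rule is a {\it solution at temperature $T$} if it attains
\begin{equation}
\max_{P(c|x)}\left[I(c;v)-T\,I(c;x)\right],\label{ib}
\end{equation}
where $T=\infty$ is read as minimizing $I(c;x)$. The solutions for $0\le T\le\infty$ make up the {\it information curve}.

\section{Finite sample effects}

Suppose first that $P(x)$ is known. We observe independent Poisson counts $n(x,v)$ with means $NP(x,v)$, and put $\hat P(x,v)=n(x,v)/N$ and $\hat P(v|x)=\hat P(x,v)/P(x)$. In this model the counting statistics assumed in (SB 13) and (SB 22) are exact. Samples of fixed size are treated in Section \ref{unknown}. With $\hat P(c,v)=\sum_xP(c|x)\hat P(x,v)$ and $\hat P(v)=\sum_x\hat P(x,v)$, the empirical information is
\begin{equation}
I^{\rm emp}(c;v)=\sum_{cv}\hat P(c,v)\ln\frac{\hat P(c,v)}{P(c)\hat P(v)} .
\end{equation}
We write $I^{\rm emp}(x;v)$ for its value when $c=x$. From now on, solutions and the information curve refer to (\ref{ib}) with $I^{\rm emp}(c;v)$ in place of $I(c;v)$. The bias is $\Delta I(c;v)=\langle I^{\rm emp}(c;v)\rangle-I(c;v)$, where, as in the original calculation, the rule is held fixed while we average over samples.

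Define
\begin{equation}
\kappa=\sum_{xcv}P(c|x)P(x|c,v)
=\sum_{cv}\frac{\sum_x[P(c|x)]^2P(x|v)}{\sum_xP(c|x)P(x|v)} .\label{kappa}
\end{equation}
The second form, which follows from Bayes' rule, is the sum in (SB 21). The corrected information is $I^{\rm corr}=I^{\rm emp}(c;v)-\kappa/(2N)$. The theorem to be proved has four parts.

\begin{itemize}
\item[{\bf A.}] {\it The bias} (SB 21). Let $m\ge1$. If all nonzero mean counts $NP(c,v)$ are at least $m$, or if all nonzero mean counts $NP(x,v)$ are at least $m$, then
\begin{equation}
\left|\Delta I(c;v)-\frac{\kappa-K_v}{2N}\right|\le\frac3m\,\frac{\kappa+K_v}{2N}.\label{bias}
\end{equation}

\item[{\bf B.}] {\it Its bounds} (SB 23, 25). Every rule satisfies
\begin{equation}
e^{I(c;x)}\le e^{I(c;x)+S(v|c)}\le\kappa\le K_v\min(N_c,N_x),\label{bounds}
\end{equation}
and $\kappa=K_vN_c$ for a hard rule with all $P(c,v)>0$.

\item[{\bf C.}] {\it The bounding curves} (SB 28, 31, where $\gamma=1$ and $\gamma=K_v$). For any data and any $\gamma>0$, the quantity $I^{\rm emp}(c;v)-\gamma e^{I(c;x)}/(2N)$ attains a maximum over all rules, and every maximizer is a solution at temperature
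\begin{equation}
T=\frac{\gamma}{2N}\,e^{I(c;x)}.\label{temp}
\end{equation}

\item[{\bf D.}] {\it The optimal temperature and number of clusters.} For any data, $I^{\rm corr}$ attains a maximum along the information curve, at some temperature $T^*$, and a maximum among hard rules, at some number of clusters $N_c^*$. At either maximum,
\begin{equation}
e^{I(c;x)}\le\kappa\le K_v+2N I^{\rm emp}(x;v).\label{cap}
\end{equation}
\end{itemize}

By A and B, with $m$ proportional to $N$, the bias is $\kappa/(2N)$ up to a term independent of the rule and an error that is $O(N^{-2})$ uniformly over all rules.

\paragraph{The bias} comes from a single estimate. Write $a=(x,v)$, let $P(b|a)$ be any channel, and put $\hat P(b)=\sum_aP(b|a)\hat P(a)$. Assume that all $NP(b)$, or all $NP(a)$, are at least $m\ge 1$. For a given $b$, the ratio $Z=\hat P(b)/P(b)$ is a weighted sum of counts,
\begin{equation}
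Z=\sum_aw_a\,n(a),\qquad w_a=\frac{P(b|a)}{NP(b)}=\frac{P(a|b)}{NP(a)}\le\frac1m .\label{weights}
\end{equation}
Every cumulant of a Poisson variable equals its mean, so the cumulants of $Z$ are $k_r=\sum_aNP(a)w_a^r$. Thus $k_1=1$ and $0\le k_{r+1}\le k_r/m$. The fluctuation $u=Z-1$ has mean zero, variance $\sigma^2=k_2$, third moment $k_3$ and fourth moment $k_4+3k_2^2$, whence
\begin{equation}
|\langle u^3\rangle|\le\sigma^2/m,\qquad\langle u^4\rangle\le4\sigma^2/m.\label{moments}
\end{equation}
For all $u\ge-1$, however large, Taylor's formula gives
\begin{equation}
(1+u)\ln(1+u)=u+\frac{u^2}2-\frac{u^3}6+\frac{u^4}3\int_0^1\left(\frac{1-t}{1+tu}\right)^3dt,
\end{equation}
and the integrand lies between 0 and 1. Averaging and using (\ref{moments}), we find
\begin{equation}
\left|\langle Z\ln Z\rangle-\frac{\sigma^2}2\right|\le\left(\frac16+\frac43\right)\frac{\sigma^2}{m}=\frac3m\,\frac{\sigma^2}2.\label{cell}
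\end{equation}
Now $P(b)\sigma^2=\frac1N\sum_aP(b|a)P(a|b)$ by (\ref{weights}). We multiply (\ref{cell}) by $P(b)$ and sum over $b$. The mean divergence $D_b=\langle\sum_b\hat P(b)\ln[\hat P(b)/P(b)]\rangle$ then obeys
\begin{equation}
\left|D_b-\frac{\kappa_b}{2N}\right|\le\frac3m\,\frac{\kappa_b}{2N},\qquad
\kappa_b=\sum_{ab}P(b|a)P(a|b).\label{channel}
\end{equation}

To apply this, split the logarithm in the empirical information:
\[
I^{\rm emp}(c;v)=\sum_{cv}\hat P(c,v)\left[\ln\frac{P(c,v)}{P(c)P(v)}
+\ln\frac{\hat P(c,v)}{P(c,v)}-\ln\frac{\hat P(v)}{P(v)}\right].
\]
The first term is linear in the counts and has mean $I(c;v)$, so $\Delta I(c;v)=D_{cv}-D_v$ exactly. We have $\kappa_b=\kappa$ for $b=(c,v)$ and $\kappa_b=K_v$ for $b=v$. Since $P(v)\ge P(c,v)$, either hypothesis of A allows us to use (\ref{channel}) in both cases. This proves A.

\paragraph{The bounds} can be read from the first form of (\ref{kappa}). Replacing $P(c|x)$ by 1 and summing over $x$ leaves the number of cells $(c,v)$ with positive probability, which is at most $K_vN_c$. For a hard rule this replacement changes nothing. Replacing instead $P(x|c,v)$ by 1 and summing over $c$ gives $\kappa\le K_vN_x$. Finally, Jensen's inequality gives
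\begin{align*}
\ln\kappa&=\ln\sum_{xcv}P(x,c,v)\frac{P(c|x)}{P(c)P(v|c)}\\
&\ge\sum_{xcv}P(x,c,v)\ln\frac{P(c|x)}{P(c)P(v|c)}=I(c;x)+S(v|c).
\end{align*}
This proves B.

\paragraph{The maxima} follow from convexity. Fix the data. By Bayes' rule, choosing a rule is the same as writing $P(x)$ as a finite mixture, with weights $P(c)$, of distributions $\pi_c(x)=P(x|c)$. The triple $(R,J,\kappa)=(I(c;x),I^{\rm emp}(c;v),\kappa)$ is the corresponding average $\sum_cP(c)f(\pi_c)$, where $f$ has components
\begin{gather}
f_1=\sum_x\pi(x)\ln\frac{\pi(x)}{P(x)},\qquad
f_2=\sum_v\hat\pi(v)\ln\frac{\hat\pi(v)}{\hat P(v)},\nonumber\\
f_3=\sum_{xv}\frac{\pi(x)}{P(x)}\cdot\frac{\pi(x)P(v|x)}{\sum_{x'}\pi(x')P(v|x')}.\label{f}
\end{gather}
Here $\hat\pi(v)=\sum_x\pi(x)\hat P(v|x)$, and terms with a zero numerator are zero. The function $f$ is continuous on the simplex.\footnote{In a term of $f_3$ with $P(v|x)>0$, the second factor is continuous where $\pi(x)>0$ and is always at most 1, so the term tends to zero with $\pi(x)$. This holds for any nonnegative table, so the maxima also exist when $\kappa$ is computed from $\hat P(v|x)$.} In finite dimensions the convex hull of a compact set is compact. The set $\cal A$ of attainable triples is the section at $\pi=P$ of the convex hull of the graph of $f$, and is therefore compact and convex.

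It follows that $J-\gamma e^R/(2N)$ attains a maximum on $\cal A$. Let $(R^*,J^*)$ belong to a maximizer, and move from it along the segment toward any other point of $\cal A$. The initial derivative cannot be positive, so
\[
(J-J^*)-\frac{\gamma e^{R^*}}{2N}(R-R^*)\le0 .
\]
This says that the maximizer solves (\ref{ib}) at the temperature (\ref{temp}), which proves C.

The information curve consists of the points of $\cal A$ that maximize $(1-\theta)J-\theta R$ for some $\theta=T/(1+T)\in[0,1]$. This set is closed: along a convergent sequence of such points we may assume that $\theta$ converges too, and then pass to the limit in the inequalities expressing maximality. Hence $J-\kappa/(2N)$ attains a maximum on the curve. It also does so among hard rules, as there are finitely many partitions.

The rule with one cluster is hard, lies on the curve, and has $J=0$ and $\kappa=K_v$. Comparing with it, we get $\kappa\le K_v+2NJ$ at either maximum. By strict convexity of $z\ln z$ in $f_2$,
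\begin{equation}
J\le I^{\rm emp}(x;v),\label{dp}
\end{equation}
with equality only if objects that share a cluster have identical rows $\hat P(\cdot|x)$. This gives (\ref{cap}) and completes the proof of D.

\medskip\noindent
{\bf In the hard clustering limit}, if all $P(x,v)>0$, parts B and D give the criterion (SB 33), together with a bound on its outcome:
\begin{equation}
I^{\rm corr}=I^{\rm emp}(c;v)-\frac{K_vN_c}{2N},\qquad
N_c^*\le1+\frac{2N}{K_v}I^{\rm emp}(x;v).
\end{equation}

\noindent
{\bf If the information saturates}, the optimal temperature is positive. Precisely, suppose that all $P(x,v)>0$, that the rows $\hat P(\cdot|x)$ are distinct, and that some solution with $N_c$ clusters satisfies
\begin{equation}
I^{\rm emp}(x;v)-I^{\rm emp}(c;v)<\frac{K_v}{2N}(N_x-N_c).\label{sat}
\end{equation}
A solution at $T=0$ has equality in (\ref{dp}), so each of its clusters contains one object and $\kappa=K_vN_x$. The solution in (\ref{sat}) has $\kappa\le K_vN_c$ and therefore a strictly larger $I^{\rm corr}$. Hence $T^*>0$.

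\section{An exactly solvable example}\label{example}

Equation (SB 32) asserts that, when the hard solution has clusters of equal size, $T^*$ itself is given by (\ref{temp}) with some $1<\gamma<K_v$. Bounds on the height of a curve do not bound its slope, and the following example shows that the assertion is false.

Let $x,v=\pm1$ and $P(x,v)=(2+xv)/8$. Take any $N\ge16$ divisible by 8, and a sample whose counts equal their means. Describe a cluster by $\pi(x)=(1+sx)/2$ with $|s|\le1$, and let
\[
\phi(s)=\tfrac12\left[(1+s)\ln(1+s)+(1-s)\ln(1-s)\right],\qquad\phi'(s)=\tanh^{-1}s.
\]
Then (\ref{f}) becomes
\[
f_1=\phi(s),\qquad f_2=\phi(s/2),\qquad
f_3=\sum_{v=\pm1}\frac{1+s^2+sv}{1+sv/2}=\frac{24}{4-s^2}-4 .
\]
These functions are even, and for $0<s\le1$,
\[
\frac{d}{ds}\left(f_2-\frac{f_3}{2N}\right)
=\frac12\tanh^{-1}\frac s2-\frac{24s}{N(4-s^2)^2}
\ge s\left(\frac14-\frac8{3N}\right)>0 .
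\]
The maximizers of $I^{\rm corr}$ are therefore exactly the rules with $|s|=1$ in every cluster. They are the solutions at $T=0$, and include the hard rule $c=x$, whose two clusters have equal size.

None of them is a solution at a positive temperature. For $0<T<\infty$ the slope of $\phi(s/2)-T\phi(s)$ tends to $-\infty$ as $s\to1$, so two equally likely clusters at $\pm s$, with $s$ just below 1, do better in (\ref{ib}). For $T=\infty$ a single cluster does better. Thus $T^*=0$, whereas (SB 32) requires $T^*>0$. Some hypothesis such as (\ref{sat}) is needed for a positive optimal temperature.

An intermediate value of $\gamma$ does retain a meaning in general. Since $S(v|c)\ge S(v|x)$, part B shows that the curve of part C with $\gamma=e^{S(v|x)}\in[1,K_v]$ is still an upper bound on $I^{\rm corr}$. Equation (\ref{temp}) locates the maximum of this sharper bound.

\section{Uncertainty in $P(x)$ and samples of fixed size}\label{unknown}

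No new expansion is needed for other sampling schemes. Suppose that the counts come from $N$ independent observations $a_1,\dots,a_N$ and still have means $NP(a)$. Then $u$ is a sum of independent centered terms $Y_i=w_{a_i}-\langle w_{a_i}\rangle$, with $|Y_i|\le1/m$ and $\sigma^2\le\sum_i\langle w_{a_i}^2\rangle\le1/m$. Because $\langle u^3\rangle=\sum_i\langle Y_i^3\rangle$ and $\langle u^4\rangle\le\sum_i\langle Y_i^4\rangle+3\sigma^4$, Eqs.\ (\ref{moments}) and (\ref{cell}) remain valid. Only the variance changes.

If each object is observed exactly $NP(x)$ times, the counts in a given bin $v$ are independent binomials. Each term of $\kappa$ and of $K_v=\sum_{xv}P(x|v)$ in (\ref{bias}) is then multiplied by $1-P(v|x)$. This is the factor neglected in (SB 22).

If instead the pairs are drawn independently from $P(x,v)$, then $\sigma^2=k_2-1/N$, and $\kappa_b-1$ replaces $\kappa_b$ in (\ref{channel}). When $P(x)$ is estimated as well, splitting the logarithms as before gives $\Delta I(c;v)=D_{cv}-D_c-D_v$ and $\Delta I(c;x)=-D_c$. With $\kappa_c=\sum_{xc}P(c|x)P(x|c)$ we obtain
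\begin{align}
\Delta I(c;v)&=\frac{\kappa-\kappa_c-K_v+1}{2N}+O(N^{-2}),\label{iv}\\
\Delta I(c;x)&=-\frac{\kappa_c-1}{2N}+O(N^{-2}).\label{ix}
\end{align}
Up to a constant, the leading bias of the objective (\ref{ib}) is therefore $[\kappa+(T-1)\kappa_c]/(2N)$, as found by Still and Bialek. For a hard rule with all $P(c,v)>0$, Eq.\ (\ref{iv}) gives the classical value $(K_v-1)(N_c-1)/(2N)$.

\paragraph{Rate--distortion theory} is covered by (\ref{ix}), because the mean distortion is linear in $P(x)$ and so has no bias. The lower bound $\kappa_c\ge e^{I(c;x)}$ is part B with $K_v=1$.

\section{Summary}

The bias of the relevant information is a difference of two mean divergences, and each of these is half a sum of variances, up to a relative error $3/m$. The resulting coefficient $\kappa$ is bounded above by counting cells and below by Jensen's inequality. Since information, complexity and $\kappa$ are all averages over clusters, their attainable values form a compact convex set. This gives an optimal temperature and the temperatures of the two bounding curves, with no assumption on the smoothness or growth of the information curve. The intermediate formula for the optimal temperature is false in general, but the criterion for the number of clusters does not depend on it.

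\subsection*{References}
\begin{itemize}
\item[] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy, Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Th. 66 (2020) 4368, arXiv:1905.13576.

\item[] B. Harris, The statistical estimation of entropy in the non-parametric case. In {\it Topics in Information Theory}, Ed.: I. Csisz\'ar (1975) North-Holland, p. 323.

\item[] K. M. Martini and I. Nemenman, Data efficiency, dimensionality reduction, and the generalized symmetric information bottleneck (2023), arXiv:2309.05649.

\item[] G. A. Miller, Note on the bias of information estimates. In {\it Information Theory in Psychology}, Ed.: H. Quastler (1955) Free Press, p. 95.

\item[] L. Paninski, Estimation of entropy and mutual information. Neural Comp. 15 (2003) 1191.

\item[] Y. Polyanskiy and Y. Wu, {\it Information Theory: From Coding to Learning} (2025) Cambridge University Press.

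\item[] O. Shamir, S. Sabato and N. Tishby, Learning and generalization with the information bottleneck. Theor. Comp. Sci. 411 (2010) 2696.

\item[] S. Still and W. Bialek, How many clusters? An information theoretic perspective. Neural Comp. 16 (2004) 2483, physics/0303011.

\item[] N. Tishby, F. Pereira and W. Bialek, The information bottleneck method. In {\it Proc. 37th Annual Allerton Conf.} (1999), physics/0004057.

\item[] A. Treves and S. Panzeri, The upward bias in measures of information derived from limited data samples. Neural Comp. 7 (1995) 399.

\item[] H. S. Witsenhausen and A. D. Wyner, A conditional entropy bound for a pair of discrete random variables. IEEE Trans. Inf. Th. 21 (1975) 493.

\item[] Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Th. 62 (2016) 3702, arXiv:1407.0381.
\end{itemize}
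\end{document}
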